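# Uniform Consistency of the Absolute Deviations Estimator of a Convex Function in Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The least absolute deviations estimator of a convex function on $[0,1]^d$ is known to converge uniformly on interior cubes when $d$ is fixed. We let $d$ grow with the sample size $n$. Suppose that the convex function is bounded, the design density is bounded above and below, and the errors have a finite moment of some positive order and a positive density at their median. We prove that almost sure uniform convergence persists if $n^{1/d}/d^{\alpha}\to\infty$ for some $\alpha>3/2$. We also give a Lipschitz convex function at which it fails unless $n^{1/d}/d^{1/2}\to\infty$, provided that the error distribution function is Lipschitz at the median. The largest admissible dimension is therefore of order $\log n/\log\log n$, with a constant between $2/3$ and $2$. The necessary condition is already sufficient to rule out underestimation on interior cubes. For fixed $d$, no moment is needed and a unique median suffices.

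**Keywords:** convex regression, absolute deviations estimator, uniform consistency, growing dimension

## 1. Introduction

Consider observations
$$Y_i=f_*(X_i)+\varepsilon_i,\qquad 1\le i\le n,$$
where $f_*:[0,1]^d\to\mathbb R$ is an unknown convex function, the $X_i$ are independent and identically distributed (iid) in $[0,1]^d$, and the $\varepsilon_i$ are iid with median zero. A least absolute deviations (LAD) estimator is a convex function $g$ that minimizes
$$\varphi_n(g)=\frac1n\sum_{i=1}^n|Y_i-g(X_i)|.$$

Lim & Luo (2014) showed that a minimizer exists and can be computed by linear programming. Luo & Lim (2016) proved, for fixed $d$ and integrable errors, that all minimizers converge to $f_*$ almost surely and uniformly on each cube $[c,1-c]^d$. The analogous theorem for least squares is due to Seijo & Sen (2011) and Lim & Glynn (2012).

Later work has concentrated on rates. Han & Wellner (2016) and Kur et al. (2024) bounded the global risk of convex least squares. Wang (2026) found the sharp worst-case interior risk of its bounded and Lipschitz versions, and Cheng & Zhang (2026) studied the bounded version at a fixed strongly convex function. Blanchet et al. (2019) obtained a rate for an LAD estimator with a gradient penalty. These results treat $d$ as fixed. We know of no uniform consistency theorem, for either loss, in which $d$ grows.

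Global risk bounds say little about this question. An error of constant size at one point forces an error only on a set of volume $e^{-O(d)}$. Hence a risk bound of order $n^{-O(1/d)}$, even with a dimension-free constant, yields uniform consistency only for $d=O(\sqrt{\log n})$.

We show that the correct order is $d\asymp\log n/\log\log n$. The table summarizes the results, whose assumptions are given in Section 3.

| | Condition | Conclusion on $[c,1-c]^d$ |
|---|---|---|
| Luo & Lim (2016) | $d$ fixed | uniform consistency |
| Theorem 1 | $n^{1/d}/d^\alpha\to\infty$ for some $\alpha>3/2$ | uniform consistency |
| Theorem 2 | $n^{1/d}/d^{1/2}\to\infty$ | uniform consistency from below |
| Theorem 3 | $n^{1/d}/d^{1/2}\not\to\infty$ | uniform consistency fails for some $f_*$ |

We do not close the gap between the exponents $1/2$ and $3/2$. Theorem 3 concerns the LAD estimator and is not a minimax lower bound.

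The proof of Theorem 1 moves each supporting plane of the estimator by an amount that depends on its height above a point of large error. This changes the estimator only on a set comparable in volume to the set where the fit improves, so no exponential factor is lost.

Several ingredients are borrowed. Perturbing by a maximum of convex functions is the method of Luo & Lim (2016). Lemma 2 is a form of the approximation argument of Dudley (1974) and Bronshtein & Ivanov (1975). The dyadic partition in Lemma 3 is in the spirit of Guntuboyina & Sen (2013). Polytope approximation was combined with Vapnik–Chervonenkis bounds by Diakonikolas et al. (2017). The proof of Theorem 3 raises tangent planes of a quadratic, as Cheng & Zhang (2026) do in fixed dimension; see also Kur et al. (2024).

Section 2 fixes notation, Section 3 states the results, and Section 4 proves Theorem 1. The lemmas and the other two theorems are proved in the Appendix.

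## 2. Definitions

Let $d=d_n$, $m=n^{1/d}$ and $Q=[0,1]^d$, and let $o$ be the center of $Q$. We write $x^j$ for the components of $x$, $\|x\|$ for its Euclidean norm, and $|Z|$ for the volume of a set $Z$. For $0<c<1/2$ and $R\ge4$, put
$$\mathcal H_c=[c,1-c]^d,\qquad D(R)=\Big\{x\in Q:\prod_{j=1}^dx^j(1-x^j)\ge R^{-d}\Big\}.$$
The set $D(R)$ is a compact subset of the interior of $Q$, and it contains $\mathcal H_c$ when $R\ge1/(c(1-c))$. Markov's inequality gives $|Q\setminus D(R)|\le(\pi^2/R)^{d/2}$. So for $R>\pi^2$ and large $d$, the set $D(R)$ contains nearly all of the volume of $Q$, unlike $\mathcal H_c$.

A *minorant* of a convex function $g$ is an affine function $\ell\le g$. It is a *tangent* at $x$ if $\ell(x)=g(x)$.

Let $\mathcal S_n$ be the set of minimizers of $\varphi_n$ over all convex $g:Q\to\mathbb R$. For $g\in\mathcal S_n$ we write
$$u=g-f_*,\qquad U(R)=\max_{D(R)}u.$$
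A statement holds *eventually* if, with probability one, it holds for all large $n$ and all $g\in\mathcal S_n$.

We denote the law of one observation by $P$, the empirical law by $P_n$, and the distribution function of the errors by $F$. Set
$$\gamma(y)=\min\{F(y)-\tfrac12,\ \tfrac12-F(-y)\},\qquad \Psi(y)=\mathbb E\big(|\varepsilon_1-y|-|\varepsilon_1|\big)=\int_0^y(2F-1).$$
If $y'$ lies between $y/2$ and $y$, then
$$\Psi(y)-\Psi(y')\ge2\gamma(|y|/2)\,|y-y'|.\tag{1}$$

The letter $C$ denotes constants that do not depend on $n$, $d$ or $g$. A deterministic sequence is *moderate* if it lies between $1$ and $C(\log 2d)^C$, and $L$ denotes such a sequence. Both $C$ and $L$ may change from line to line. Factors polynomial in $d$ can be absorbed into $C^d$ or $L^d$. We will use the fact that
$$1\le b_n\le Cd^C\ \text{ and }\ m/b_n\to\infty\quad\Longrightarrow\quad(Cb_n/m)^d\log n\to0.\tag{2}$$
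This holds because $\log n\le C^d(1+\log(m/b_n))$ for large $n$.

## 3. The Main Result

The dimension, the design law and $f_*$ may depend on $n$. The distribution $F$ and the constants below may not.

- **A1.** For each $n$, the points $X_1,\dots,X_n$ are iid with a density on $Q$ that lies between $1/K$ and $K$.
- **A2.** The errors $\varepsilon_1,\varepsilon_2,\dots$ are iid with distribution function $F$ and are independent of the design points.
- **A3.** $\gamma(y)>0$ for all $y>0$; that is, zero is the unique median.
- **A4.** $f_*$ is convex and $|f_*|\le M$ on $Q$.
- **A5.** If $(d_n)$ is unbounded, then $\mathbb E|\varepsilon_1|^p<\infty$ for some $p\in(0,1]$, and $\gamma(y)\ge\gamma_0y$ on $(0,1]$ for some $\gamma_0>0$.

**Theorem 1.** *Assume A1–A5 and that $n^{1/d}/d^\alpha\to\infty$ for some $\alpha>3/2$. Then for each $R\ge4$,*
$$\sup_{x\in D(R),\ g\in\mathcal S_n}|g(x)-f_*(x)|\to0$$
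*with probability one. In particular, this holds with $\mathcal H_c$ in place of $D(R)$.*

For fixed $d$, A5 is void, and we recover Theorem 1 of Luo & Lim (2016) without its moment assumption. That paper lists only $F(0)=1/2$, but its Lemmas 5 and 6 use A3. This condition cannot be dropped. If the errors are $\pm1$ with equal probabilities, then $(f_*,\varepsilon_i)$ and $(f_*+1/2,\varepsilon_i-1/2)$ give the same data, and both satisfy $F(0)=1/2$.

Subgradients converge as well. Suppose that $\|\nabla f_*(x)-\nabla f_*(y)\|_1\le\omega(\|x-y\|_\infty)$ on $\mathcal H_{c/2}$ for a fixed modulus of continuity $\omega$. For $x\in\mathcal H_c$, $\xi\in\partial g(x)$ and $0<h\le c/2$, difference quotients give
$$\|\xi-\nabla f_*(x)\|_1\le\omega(h)+(2/h)\sup_{\mathcal H_{c/2}}|u|.$$
Under the assumptions of Theorem 1, the left side therefore tends to zero uniformly.

**Theorem 2.** *Assume A1–A4 and that $n^{1/d}/d^{1/2}\to\infty$. Then for each $0<c<1/2$,*
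$$\sup_{x\in\mathcal H_c,\ g\in\mathcal S_n}\big(f_*(x)-g(x)\big)_+\to0$$
*with probability one.*

**Theorem 3.** *Assume A1, A2 and that $|F(y)-1/2|\le\Gamma|y|$ for all $y$. Let $f_*(x)=\|x-o\|_\infty$ and $0<c<1/2$. If $n^{1/d}/d^{1/2}$ is bounded along a subsequence, then there is $\delta>0$ such that*
$$\sup_{x\in\mathcal H_c,\ g\in\mathcal S_n}|g(x)-f_*(x)|>\delta$$
*with probability tending to one along that subsequence.*

Gaussian and Cauchy errors satisfy the error assumptions of all three theorems. For any $s\in(0,2/3)$, the growth condition of Theorem 1 holds when
$$d\le(2/3-s)\frac{\log n}{\log\log n},$$
and that of Theorem 3 holds when
$$d\ge(2+s)\frac{\log n}{\log\log n}.$$

## 4. Proof of Theorem 1

Write $\alpha=3/2+s$, where we may assume $0<s\le1$. Almost surely, all design points lie in the interior of $Q$. We first bound $g$ from below. We then reduce an upper bound on $u$ from $L^d$ to $O(d)$, and from $O(d)$ to $o(1)$.

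**Step 1** We need three tools.

Let $\mathcal E_N$ be the class of subsets of $Q\times\mathbb R$ of the form $\{p_1\ge p_2\}\cap\{p_3\ge p_4\}$, where each $p_j$ is a maximum of at most $N$ affine functions of $(x,y)$. It includes the polytopes in $x$ with at most $N$ facets.

**Lemma 1.** *Eventually, for all $N\ge1$, $\zeta\in(0,1]$ and $E\in\mathcal E_N$,*
$$|P_n(E)-P(E)|\le\zeta P(E)+\frac{CNd\log n}{\zeta n}.$$

**Lemma 2.** *Let $Z\subset\mathbb R^k$ be covered by $N_0$ axis-parallel unit cubes. Let $b>0$, $N_1\ge1$ and $\|w\|_\infty\le N_1/k$. Suppose that at each point of $Z$ a convex function $G$ has a subgradient $b(\xi+\theta w)$ with $\|\xi\|_1\le1$ and $|\theta|\le1$. Then for $0<\sigma\le1$ there are at most $N_0N_1(C/\sigma)^k$ tangents whose maximum is at least $G-b\sigma^2/4$ on $Z$.*

**Lemma 3.** *Let $b\ge1$ and $0<\sigma\le1$. In each dimension $k$ there are a set $\Omega\subset D(6b)$ and a finite family $\mathcal F$ of measurable functions $\Omega\to[-1,1]$ with*
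$$|[0,1]^k\setminus\Omega|\le(16/b)^{k/2},\qquad\log\#\mathcal F\le(Cb/\sigma)^k\log(2/\sigma),$$
*such that every convex $G:[0,1]^k\to\mathbb R$ with $|G|\le1$ on $D(6b)$ is within $\sigma^2$ of a member of $\mathcal F$, uniformly on $\Omega$.*

**Step 2** Lower bounds come from the following lemma.

**Lemma 4.** *Assume A1–A4, and let $R$ be moderate with $m/(R\sqrt d)\to\infty$.*

*(a) There is a constant $T_0>0$ such that eventually $|\{g\le T_0\}|\ge1/(8K)$.*

*(b) Fix $0<\delta\le1\le\Lambda$. Eventually, every minorant $\ell$ of $f_*$ with $|\{g-\ell\le\Lambda\}|\ge R^{-d}$ satisfies $g\ge\ell-\delta$ on $Q$.*

Taking $\ell=-M$ and $R=8K$, we conclude that eventually
$$g\ge-M-1\quad\text{and}\quad u\ge-2M-1\quad\text{on }Q.\tag{3}$$

**Step 3** We show that for each moderate $R$ there is a moderate $L$ such that eventually $U(R)\le L^d$.

For $T\ge M+1$ and $0<\theta<1$, the function
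$$g-\theta\min(g,T)=(1-\theta)g+\theta(g-T)_+$$
is convex. Replace $g$ by it, with $\theta$ small. If $|g(X_i)|>|Y_i|$, the $i$th absolute residual decreases by $\theta|\min(g(X_i),T)|$. Otherwise, by (3), it increases by at most $\theta\min(|Y_i|,T)$. Optimality gives $TP_n(g\ge T>|Y|)\le P_n\min(|Y|,T)$, and hence
$$P_n(g\ge T)\le2P_n\min\{(M+|\varepsilon|)/T,\,1\}.\tag{4}$$

Suppose that $g(x)\ge T$ at some $x\in D(R)$. A tangent at $x$ shows that $g\ge T$ on a box in $Q$ with vertex $x$ and side lengths $x^j(1-x^j)$. By Lemma 1 and (2), eventually every such box has empirical mass at least $R^{-d}/(4K)$.

If $d$ is bounded, this contradicts (4) for a large constant $T$, by the strong law of large numbers. Otherwise A5 bounds the right side of (4) by $CT^{-p}$, and $T=(CR^d)^{1/p}$ gives a contradiction.

**Step 4** We select a point near which the error at most doubles, by the usual pigeonhole argument. The curved boundary of $D(R)$ provides a larger neighborhood than a cube would.

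**Lemma 5.** *Suppose that $U(R)>t_0>0$ and $U(2R)\le2^Jt_0$ for an integer $J\ge1$. Put $\rho=1/(4\sqrt J)$. There are an interior point $x_0$ with $t:=u(x_0)>t_0$ and a symmetric convex body $B$ with $x_0+B\subset Q$ that have the following properties, where $\tau(\ell)=\ell(x_0)-f_*(x_0)$.*

*(a) $|B|\ge\rho(\rho/R)^d$. A rescaling of the coordinates turns $B$ into $\{y\in[-1,1]^d:|w^Ty|\le\rho d\}$ with $\|w\|_\infty\le1$.*

*(b) Every minorant $\ell$ of $g$ with $\tau(\ell)\ge0$ satisfies $|\nabla\ell^Tv|\le2M+2t$ for $v\in B$.*

*(c) Every tangent $\ell$ of $g$ at a point of $x_0+\frac{t}{16M+8t}B$ satisfies $\tau(\ell)\ge t/2$.*

Whenever we apply Lemma 5, we translate so that $x_0=0$ and still write $Q$ for the cube.

**Step 5** We show that there is a constant $t_1\ge\max(M,1)$ such that, for each moderate $R$, eventually $U(R)\le t_1d$.

Suppose that $U(R)>t_1d$. By Step 3, Lemma 5 applies with $J\le dL$. Thus $t>t_1d\ge M$ and $|B|\ge(dL)^{-d/2}$. Put $\zeta=1/(100K^2)$ and $\lambda=\zeta/d$.

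*The region of high tangents.* Let $G$ be the maximum of all minorants of $g$ with $\tau\ge0$. By Lemma 5(b), this family is compact. So $G$ is finite on $\mathbb R^d$, $G\le g$ on $Q$, and every subgradient $\xi$ of $G$ satisfies
$$|\xi^Tv|\le4t\qquad(v\in B).\tag{5}$$
Define
$$\pi_G(x)=\frac{G((1-\lambda)x)-(1-\lambda)G(x)}{\lambda}-f_*(0),\qquad Z_a=\{x\in Q:\pi_G(x)\ge a\}.$$
Up to the constant $f_*(0)$, the number $\pi_G(x)$ is the intercept of a secant of $G$ on the ray through $x$. It is therefore nonincreasing along rays from $0$. It is at least $\tau(\ell)$ for each tangent $\ell$ of $G$ at $x$, and at most $\tau(\ell)$ for each tangent of $G$ at $(1-\lambda)x$. For $a>0$ this has two consequences.

(i) If $g$ has a tangent at $x$ with $\tau\ge a$, then $x\in Z_a$.

(ii) At each $x\in(1-\lambda)Z_a$ we have $g(x)=G(x)$, and every tangent of $g$ at $x$ has $\tau\ge a$.

Claim (i) is immediate. For (ii), let $\ell$ attain the maximum defining $G(x)$, so that $\tau(\ell)\ge a$. Let $\ell'$ be a tangent of $g$ at $x$. For small $\theta>0$, the function $(1-\theta)\ell+\theta\ell'$ belongs to the defining family, so $g(x)=\ell'(x)\le G(x)$. If $\tau(\ell')<a$, some convex combination of $\ell$ and $\ell'$ would be a tangent of $G$ at $x$ with $0\le\tau<a$, which is impossible.

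*Choice of a level.* By (i) and Lemma 5(c), $|Z_{t/2}|\ge e^{-\beta d/8}$ for a moderate $\beta\ge16$. Let $a$ maximize the upper semicontinuous function $|Z_a|e^{\beta da/t}$ over $[0,t/2]$, and put $V=|Z_a|$. Then
$$a\ge3t/8,\qquad V\ge(dL)^{-d/2},\qquad|Z_{a-y}|\le e^{\beta dy/t}V\quad(0\le y\le a).\tag{6}$$
Set $\Delta=\zeta t/(5\beta d)$ and $b=a-5\Delta$. Then $|Z_b|\le e^\zeta V$ and $|Z_{b-t/\beta}|\le e^{d+1}V$.

*Approximation on $Z_b$.* Let $B'=B/(8\beta)$. Take $x\in(1-\lambda)Z_b$ and $v\in B'$, and let $\ell$ and $\ell'$ be tangents of $G$ at $x$ and $(x+v)/2$. The affine function $\ell'-\ell$ is nonpositive at $x$ and nonnegative at $(x+v)/2$, so it is nonnegative at $v$. By (5), $\tau(\ell')\ge b-t/\beta$. Therefore
$$(1-\lambda)Z_b+B'\subset2Z_{b-t/\beta}.$$
Consider a maximal family of disjoint translates of $B'$ centered in $(1-\lambda)Z_b$. Comparing volumes shows that $Z_b$ is covered by at most $L^dV/|B|$ translates of $B/2$.

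In the coordinates of Lemma 5(a), each of these translates lies in a unit cube. In the same coordinates, (5) places the subgradients of $G$ in $4t$ times the convex hull of the unit $\ell_1$ ball and $\pm w/(\rho d)$. Apply Lemma 2 with $N_1=1/\rho$ and $\sigma^2=\lambda\Delta/t$. We obtain a maximum $\tilde G\le G$ of at most
$$N\le(Ld^{3/2})^dV$$
affine functions, with $\tilde G\ge G-\lambda\Delta$ on $Z_b$. We may take $N\ge2d$. By (2), $Nd\log n/n=o(V)$ uniformly in $g$.

On $Z_b$ we have $|\pi_{\tilde G}-\pi_G|\le\Delta$. On $Q\setminus Z_b$ we have $\pi_{\tilde G}\le b+\Delta$, because $\pi_{\tilde G}$ is nonincreasing along rays and $\pi_G=b$ where the ray leaves $Z_b$. Consequently, the sets
$$A^+=\{x\in Q:\pi_{\tilde G}(x)\ge a-3\Delta\},\qquad A^-=(1-\lambda)\{x\in Q:\pi_{\tilde G}(x)\ge a-\Delta\}$$
satisfy
$$(1-\lambda)Z_a\subset A^-\subset(1-\lambda)Z_{a-2\Delta},\qquad Z_{a-2\Delta}\subset A^+\subset Z_b.\tag{7}$$

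*The perturbation.* Choose a tangent $\ell_i$ of $g$ at each $X_i$, and consider the convex function
$$\max_i\big(\ell_i-\theta\,1\{\tau(\ell_i)\ge a-2\Delta\}\big).$$
For small $\theta>0$, it equals $g-\theta$ at some design points and $g$ at the others. By (i), (ii) and (7), the lowered points lie in $A^+$ and include all design points in $A^-$. By optimality, at least half of them satisfy $Y_i\ge g(X_i)$. Since $g\ge\tilde G$,
$$P_n\big(X\in A^+,\ Y\ge\tilde G(X)\big)\ge\tfrac12P_n(A^-).\tag{8}$$

Let $W=(1-\lambda)^2Z_a$. Then $|A^+\setminus W|\le(e^\zeta-1+2\zeta)V\le4\zeta V$. For $x\in(1-\lambda)Z_a$, take a tangent $\ell$ of $g$ at $x$. Concavity of $\ell-f_*$, together with (ii) and (3), gives $u((1-\lambda)x)\ge\lambda a-2M-1$. Hence on $W$,
$$\tilde G-f_*\ge\lambda(a-\Delta)-2M-1\ge\zeta t_1/4-2M-1.$$
Choose $t_1$ so that $\mathbb P(\varepsilon_1\ge\zeta t_1/4-2M-1)\le\zeta$. Then
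$$P\big(X\in A^+,\ Y\ge\tilde G(X)\big)\le5K\zeta V,\qquad P(A^-)\ge V/(2K).$$

Both events belong to $\mathcal E_N$. Apply Lemma 1 with relative error $1/2$. The left side of (8) is at most $0.075V/K+o(V)$, and the right side is at least $0.125V/K-o(V)$. This is a contradiction.

**Step 6** For a deterministic sequence $\Lambda$, let $\mathbf H(\Lambda)$ be the statement that, for each moderate $R$, eventually $U(R)\le\Lambda$. We show that for $1\le\Lambda\le t_1d$ and each fixed $\epsilon\in(0,1]$,
$$\mathbf H(\Lambda)\ \Longrightarrow\ \mathbf H(t_0),\qquad t_0=\epsilon\max(1,\Lambda d^{-s}).\tag{9}$$

Assume $\mathbf H(\Lambda)$ and suppose that $U(R)>t_0$. Lemma 5 applies with a moderate $J$. It gives $t\in(t_0,\Lambda]$, and the set in part (c) has volume at least $L_0^{-d}$ for a moderate $L_0$. Put
$$J'=\lceil d\log_2L_0\rceil+1,\qquad\Delta=\frac{t}{4J'},\qquad\lambda=\frac1{2d},\qquad\eta=\frac{t_0\,\gamma(t_0/(128d))}{10^4K^2dJ'}.$$
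Then $5\eta\le\lambda\Delta/32$. Also $t_0^2/\Lambda\ge\epsilon^2d^{-s}$ and $t_0\le t_1d$, so A3 and A5 give
$$\eta/\Lambda\ge1/(Ld^{3+s}).\tag{10}$$

*The perturbation.* For $a\in[t/4,t/2]$ and a minorant $\ell$ of $g$, let $\psi_a(\ell)=(\tau(\ell)-a)_+/(2t)$. This lies in $[0,1/2]$, because $\tau(\ell)\le t$. Taking suprema over minorants of $g$, define
$$k_a=\sup_\ell\big[\ell+\psi_a(\ell)(f_*-\ell)\big],\qquad h_a=\sup_{\tau(\ell)\ge a}\big[\ell+\psi_a(\ell)(f_*-\ell)_+\big].$$
Both functions are convex and at most $\max(g,f_*)$.

At interior points, $k_a-f_*=\sup_\ell(1-\psi_a(\ell))(\ell-f_*)$ lies between $u/2$ and $u$. Moreover,
$$k_a(x)\ne g(x)\ \Longrightarrow\ g(x)\le h_a(x).\tag{11}$$
Indeed, if $k_a(x)<g(x)$, every tangent at $x$ has $\tau>a$. If $k_a(x)>g(x)$, some $\ell$ with $\psi_a(\ell)>0$ gives a value above $g(x)$.

Let $E_a$ be the set of interior points at which $g<h_a+5\eta$. It grows as $a$ decreases, and $|E_{t/2}|\ge L_0^{-d}>2^{-J'}$ by Lemma 5(c). So there are $a$ and $a'=a-\Delta$ in $[t/4,t/2]$ with
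$$|E_{a'}|\le2|E_a|.\tag{12}$$

Our competitor is $k=\max(k_{a'},g-\Lambda)$. It is convex, $k-f_*$ still lies between $u/2$ and $u$, and $|k-g|\le\Lambda':=\Lambda+M+1$ by (3).

*The expected gain.* Let
$$W=\{|u|\ge\lambda t/32,\ |k-g|\ge\lambda\Delta/32\}.$$
We claim that for each $x\in E_a$, either $x$ or $x'=(1-\lambda)x$ belongs to $W$. Choose a minorant $\ell$ with $\tau(\ell)\ge a$ and
$$g(x)<\ell(x)+\psi_a(\ell)y_++5\eta,\qquad y=f_*(x)-\ell(x).$$

Suppose first that $y\ge\lambda t/8$. Then $u(x)<-y/2+5\eta\le-\lambda t/32$. Since $\psi_{a'}(\ell)=\psi_a(\ell)+\Delta/(2t)$,
$$k(x)-g(x)\ge\Delta y/(2t)-5\eta\ge\lambda\Delta/32.$$
Thus $x\in W$.

Suppose next that $y<\lambda t/8$. Concavity of $\ell-f_*$ gives
$$u(x')\ge\lambda\tau(\ell)-(1-\lambda)y\ge\lambda t/8.$$
Let $\ell'$ be any minorant of $g$. If $\tau(\ell')\ge a-\Delta/2$, then $\psi_{a'}(\ell')\ge\Delta/(4t)$. Otherwise,
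$$\begin{aligned}(\ell'-\ell)(x')&=(1-\lambda)(\ell'-\ell)(x)+\lambda\big(\tau(\ell')-\tau(\ell)\big)\\&\le\tfrac{\lambda}{16}\big(\tau(\ell)-a\big)+5\eta-\lambda\big(\tau(\ell)-a\big)-\tfrac{\lambda\Delta}2\le-\tfrac{\lambda\Delta}4.\end{aligned}$$
In either case,
$$(1-\psi_{a'}(\ell'))(\ell'-f_*)(x')\le u(x')-\lambda\Delta/32.$$
Taking the supremum over $\ell'$ shows that $x'\in W$, which proves the claim.

Since $(1-\lambda)^d\ge1/2$, the claim gives $|W|\ge|E_a|/3$. Put $\Phi=|Y-g(X)|-|Y-k(X)|$. By (1),
$$P\Phi\ge\frac{|E_a|}{3K}\cdot2\gamma\Big(\frac{\lambda t}{64}\Big)\frac{\lambda\Delta}{32}\ge26K\eta|E_a|.\tag{13}$$

*The sampling error.* By (10), we can choose a moderate $b$ such that $2K\Lambda'(16/b)^{d/2}\le\eta L_0^{-d}$. By $\mathbf H(\Lambda)$ and (3), the three convex functions $g$, $k$ and $h=\max(h_{a'},-\Lambda')$ are eventually bounded by $\Lambda'$ in absolute value on $D(6b)$.

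Lemma 3 with $\sigma^2=\eta/\Lambda'$ provides $\tilde g,\tilde k,\tilde h\in\Lambda'\mathcal F$ that approximate them within $\eta$ on $\Omega$. Let $\tilde E=\{x\in\Omega:\tilde g\le\tilde h+2\eta\}$. By (3), (11) and $4\eta<\Lambda$,
$$\Omega\cap\{k\ne g\}\subset\tilde E\subset E_{a'}.$$
Therefore the function
$$\Xi=\big(|Y-\tilde g|-|Y-\tilde k|-2\eta\big)1_{\tilde E}-\Lambda'1_{Q\setminus\Omega}$$
satisfies
$$\Phi-4\eta1_{E_{a'}}-2\Lambda'1_{Q\setminus\Omega}\le\Xi\le\Phi.$$

The function $\Xi$ is bounded by $3\Lambda'$ and belongs to a deterministic family. By (10), the logarithm of the size of this family is at most $(Ld^{(3+s)/2})^d$. Since $(3+s)/2<\alpha$, Hoeffding's inequality, the Borel–Cantelli lemma and (2) show that eventually $|P_n\Xi-P\Xi|\le\eta L_0^{-d}$ throughout the family. Using (12), (13) and $|E_a|\ge L_0^{-d}$, we get
$$\varphi_n(g)-\varphi_n(k)=P_n\Phi\ge(26K-8K-2)\,\eta|E_a|>0.$$
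This contradicts $g\in\mathcal S_n$ and proves (9).

**Step 7** Step 5 gives $\mathbf H(t_1d)$. Applying (9) $\lceil1/s\rceil$ times with $\epsilon=1$ gives $\mathbf H(t_1)$. One more application gives $\mathbf H(\epsilon t_1)$ for every $\epsilon\in(0,1]$. This is the required upper bound on $u$.

For the lower bound, let $x\in D(R)$ and let $\ell$ be a tangent of $f_*$ at $x$. The box centered at $x$ with side lengths $x^j(1-x^j)$ lies in $D(2R)$ and has volume at least $R^{-d}$. On this box $\ell\le M$, and so $\ell\ge-3M$ by symmetry. Eventually, therefore, $g-\ell\le4M+t_1$ on the box. For any fixed $\delta\in(0,1]$, Lemma 4(b) now shows that eventually $u\ge-\delta$ on $D(R)$. Theorem 1 follows. ∎

## Appendix

### A.1 Proof of Lemma 1

A set in $\mathcal E_N$ is described by $4N(d+2)$ coefficients. Its trace on $2n$ given points is determined by $4nN^2$ homogeneous linear inequalities in these coefficients. By Sauer's lemma, the number $S$ of traces is at most $(4nN^2+1)^{4N(d+2)}$.

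The relative Vapnik–Chervonenkis inequalities (Boucheron et al. 2005, Theorem 5.1) state that, with probability at least $1-2\delta$, every $E$ in the class satisfies
$$P(E)-P_n(E)\le\sqrt{\beta P(E)},\qquad P_n(E)-P(E)\le\sqrt{\beta P_n(E)},\qquad\beta=\frac{4\log(4S/\delta)}n.$$
These imply $|P_n(E)-P(E)|\le\sqrt{\beta P(E)}+\beta\le\zeta P(E)+2\beta/\zeta$. Take $\delta=n^{-3}$, sum over $N\le n$, and apply the Borel–Cantelli lemma. The case $N>n$ is trivial. ∎

### A.2 Proof of Lemma 2

Write the given subgradient at $y$ as $(b/k)q(y)$. The $\ell_1$ ball of radius $k$ meets at most $(4k)^k/k!\le C^k$ unit lattice cubes, since these cubes lie in the ball of radius $2k$. The segment $[-kw,kw]$ is covered by $CN_1$ unit cubes. Hence the points $y+q(y)$, $y\in Z$, are covered by $N_0N_1(C/\sigma)^k$ cubes of side $\sigma$.

For each occupied cube, choose one point $y'$ that is mapped into it, with its tangent $\ell'$. If $y$ is mapped into the same cube, then
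$$G(y)-\ell'(y)\le\frac bk\big(q(y)-q(y')\big)^T(y-y')\le\frac b{4k}\|y+q(y)-y'-q(y')\|^2\le\frac{b\sigma^2}4.\qquad∎$$

### A.3 Proof of Lemma 3

Partition $(0,1)$, up to endpoints, into the intervals $[2^{-j-1},2^{-j}]$, $j\ge1$, and their reflections about $1/2$. The square roots of their lengths sum to less than $4$. Let $\Omega$ be the union of the product boxes of volume at least $b^{-k}$. There are at most $b^k$ such boxes, and the others have total volume at most $b^{-k/2}4^k$.

On the concentric double of an interval $I$ of the partition, $x(1-x)\ge|I|/6$. So the double of each retained box lies in $D(6b)$. After the box is rescaled to a unit cube, the subgradients of $G$ on it have $\ell_1$ norm at most $4$.

By Lemma 2, $G$ is within $\sigma^2/2$ on that cube of a maximum of $(C/\sigma)^k$ affine functions with bounded coefficients. Rounding the coefficients adds an error of at most $\sigma^2/2$ and leaves $(Ck/\sigma^2)^{k+1}$ choices for each affine function. Truncating to $[-1,1]$ and counting the choices over all boxes proves the lemma. ∎

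### A.4 Proof of Lemma 4

Naszódi et al. (2020) proved the following. If a convex body $Z\subset\mathbb R^d$ has its centroid at the origin and $0<\theta<1/2$, then some polytope with at most $C^d\theta^{-(d-1)/2}$ vertices lies between $(1-\theta)Z$ and $Z$.

Fix $\zeta\in(0,1/8]$, and let $Z\subset Q$ be convex with nonempty interior. The polar of its closure with respect to its Santaló point has its centroid at the origin. Apply the quoted theorem to this polar with $\theta=\zeta/(4K^2d)$, and take polars again. This gives a polytope $Z^+\supset Z$ with at most $(C\sqrt d)^d$ facets, whose homothet $Z^-=(1-\theta)^2Z^+$ lies in $Z$. Moreover,
$$P(Z^+\setminus Z^-)\le4K^2d\theta P(Z)=\zeta P(Z).$$
Apply Lemma 1 to these polytopes. By (2), its additive term $e_n$ is $o((CR)^{-d})$ for every constant $C$.

(a) Subtracting a small constant from $g$ cannot reduce $\varphi_n$, so $P_n(Y\ge g)\ge1/2$. Choose $T_0$ so that eventually $P_n(Y>T_0)\le1/4$. Then $Z=\{g\le T_0\}$ satisfies $P_n(Z)\ge1/4$.

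On the other hand, $P_n(Z)\le(1+\zeta)^2P(Z)+e_n$. This bound extends to convex sets with empty interior by approximation from outside. Taking $\zeta=1/8$ gives $P(Z)\ge1/8$ eventually.

(b) Suppose that $(g-\ell)(z)<-\delta$ for some $z\in Q$. Put $w=(\ell-\delta/2-g)_+$ and $H=\sup w\in(0,\infty)$. The convex set $\{w>0\}$ contains the homothet of $\{g-\ell\le\Lambda\}$ with center $z$ and ratio $\delta/(5\Lambda)$. Since $w$ is concave on $\{w>0\}$,
$$Pw\ge\frac{H\,|\{w>0\}|}{K(d+1)}\ge H(CR)^{-d}.\tag{14}$$

The function $g+\theta w$ is convex for $0\le\theta\le1$, so optimality gives $P_n(w1\{Y\le g\})\ge P_nw/2$. Let $E=\{Y\le\ell(X)-\delta/2\}$. Where $w>0$, the inequality $Y\le g$ implies $E$. Hence
$$P_n(w1_E)-\tfrac12P_nw\ge0.$$

Take $\zeta=\gamma(\delta/2)/6$. Since $\ell\le f_*$, we have $P(E\mid X)\le1/2-6\zeta$. For each level set $Z=\{w>y\}$ with $0<y<H$, it follows that
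$$P_n(Z\cap E)-\tfrac12P_n(Z)\le P_n(Z^+\cap E)-\tfrac12P_n(Z^-)\le-3\zeta P(Z)+2e_n.$$
Integrating over $y$ gives $3\zeta Pw\le2He_n$, which contradicts (14) for large $n$. ∎

### A.5 Proof of Lemma 5

Let $R_i=2^{i/J}R$. For some $0\le i<J$ we have $U(R_{i+1})\le2U(R_i)$. Let $x_0$ maximize $u$ on $D(R_i)$. Put $\delta_j=x_0^j(1-x_0^j)$ and $w^j=1-2x_0^j$, and define
$$B=\big\{(\rho\delta_jy^j)_{j\le d}:\ y\in[-1,1]^d,\ |w^Ty|\le\rho d\big\}.$$
For uniform $y$, the variable $w^Ty$ is symmetric, unimodal and supported in $[-d,d]$. The slab therefore retains at least a fraction $\rho$ of the cube. Since $\prod_j\delta_j\ge(2R)^{-d}$, this proves (a).

For $x\in x_0+B$ we have
$$x^j(1-x^j)=\delta_j\big(1+\rho w^jy^j-\rho^2\delta_j(y^j)^2\big)\ge\delta_j\exp(\rho w^jy^j-2\rho^2).$$
The product over $j$ is at least $R_i^{-d}e^{-3\rho^2d}\ge R_{i+1}^{-d}$. Thus $x_0+B\subset D(R_{i+1})$, and $g\le M+2t$ on $x_0+B$. By symmetry of $B$, every minorant $\ell$ satisfies
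$$|\nabla\ell^Tv|\le z(\ell):=M+2t-\ell(x_0)\qquad(v\in B).$$
This proves (b).

Finally, let $\theta=t/(16M+8t)$, and let $\ell_0$ and $\ell$ be tangents at $x_0$ and at $x\in x_0+\theta B$. From $\ell(x)\ge\ell_0(x)$ we get $z(\ell)-z(\ell_0)\le\theta(z(\ell)+z(\ell_0))$. Since $z(\ell_0)\le2M+t$,
$$t-\tau(\ell)=z(\ell)-z(\ell_0)\le4\theta z(\ell_0)\le t/2.$$
This proves (c). ∎

### A.6 Proof of Theorem 2

A tangent $\ell$ of $f_*$ at a point of $\mathcal H_c$ satisfies $\|\nabla\ell\|_1\le2M/c$. Hence $\ell\ge-M-2M/c$ on $Q$. By Lemma 4(a), eventually $g-\ell\le T_0+M+2M/c$ on a set of volume at least $(8K)^{-d}$. Lemma 4(b) with $R=8K$ then shows, for each fixed $\delta\in(0,1]$, that eventually $g\ge f_*-\delta$ on $\mathcal H_c$. ∎

### A.7 Proof of Theorem 3

Translate so that $o=0$. Along the subsequence, $m^2\le C_0d$ for a constant $C_0$, and therefore $d\to\infty$. Fix $r>0$ with $3r\le1/2-c$ and $8\Gamma r\le1$. Then $\mathbb P(\varepsilon_1>2r)\ge1/4$.

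We will choose a large constant $m_0$ and then a small constant $\delta\le r/10$. Suppose that every $g\in\mathcal S_n$ satisfies $|g-f_*|\le\delta$ on $\{\|x\|_\infty\le3r\}$, and fix one such $g$. Let $Q'=\{\|x\|_\infty\le2r\}$. Convexity along lines through $0$ gives
$$g(x)\ge0.9\|x\|_\infty\qquad\text{if }\|x\|_\infty\ge2r.\tag{15}$$
It also shows that $s\mapsto g(se)$ is $2$-Lipschitz on $[0,2r]$ whenever $\|e\|_\infty=1$.

*The case $m<m_0$.* Let $r_0=\min(r,1/(4m_0))$ and require $\delta\le r_0/4$. With probability at least $1-K2^{-d}$, no design point has $\|X_i\|_\infty\le r_0$. Then $g\ge r_0/2$ at every design point, so $\max(g,r_0/2)\in\mathcal S_n$. Its error at $0$ exceeds $\delta$, a contradiction. From now on, assume $m\ge m_0$.

*The cost of inserting a quadratic.* Let $T(x)=r+\|x\|^2/(2d)$ and $w=(T-g)_+$. On $Q$ we have $T\le r+\|x\|_\infty/4\le f_*+r$. By (15), $w$ vanishes where $\|x\|_\infty\ge2r$. It is positive where $\|x\|_\infty\le r/2$, so $|\{w>0\}|\ge r^d$.

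Along each ray $s\mapsto se$, the function $w$ is $3$-Lipschitz. On a component of $\{w>0\}$ with endpoints $s_1<s_2$, it is therefore at most $3(s_2-s)$. Under the probability density proportional to $s^{d-1}$ on $(s_1,s_2)$, the $j$th moment of $s_2-s$ is at most $j!/d^j$. Integration in polar coordinates gives
$$\int w\le\frac3d|\{w>0\}|,\qquad\int w^2\le\frac{18}{d^2}|\{w>0\}|.$$
Since $|\Psi(u+w)-\Psi(u)|\le2\Gamma w(\delta+w)$,
$$P|\Psi(u+w)-\Psi(u)|\le C\Big(\frac\delta d+\frac1{d^2}\Big)|\{w>0\}|.\tag{16}$$

*The gain from fitting the errors.* Call $X_i$ isolated if no other design point lies within Euclidean distance $a\sqrt d/m$ of it, where $a=r/(20K)$. A ball of this radius has volume at most $(5a)^d/n$. So the expected fraction of points that are not isolated is at most $(r/4)^d$. With probability tending to one, the actual fraction is at most $(r/3)^d$.

Put $\beta=a^2/(2m^2)\le r$, and let $T_i(x)=T(x)-\|x-X_i\|^2/(2d)$ be the tangent of $T$ at $X_i$. Let $k$ be the maximum of $g$, $T$, and all $T_i+\beta$ for which $X_i$ is isolated and $\varepsilon_i>2r$. Then $k$ is convex.

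At a selected design point, $k=\max(g,T+\beta)$ and $Y_i>T(X_i)+\beta$. At every other design point, $k=\max(g,T)$. Relative to $\max(g,T)$, each selected point thus reduces its absolute residual by
$$\big(T+\beta-\max(g,T)\big)_+(X_i).\tag{17}$$

*Approximation of $g$.* On each facet of the cube $\{\|x\|_\infty\le s\}$ with $s\le2r$, the function $g-s$ is convex and bounded by $\delta$ in absolute value. Apply Lemma 3 in dimension $d-1$, with $b=16(4/r)^4$ and $\sigma=m_0/m$. Do this on each of the $2d$ facets, for all $s$ in a grid of spacing $\delta\sigma^2$, and use the Lipschitz bound along rays between grid values.

We obtain a deterministic set $\Omega'\subset Q'$ with $|Q'\setminus\Omega'|\le(r/4)^d$. On $\Omega'$, the function $g$ is within $\eta=3\delta\sigma^2$ of a member $\tilde g$ of a deterministic family. Since $m^2\le C_0d$, the logarithm of the size of this family is at most
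$$C_\delta\,d^C(Cb/m_0)^{d-1}n,$$
where only $C_\delta$ depends on $\delta$. Fix $m_0$, independently of $\delta$, so large that this quantity and $\log n$ are both $o(n(r/4)^{2d})$. Then require $\delta\le a^2/(768m_0^2)$, so that $4\eta\le\beta/32$.

Let $S=\{x\in\Omega':T>\tilde g-\eta\}$. It contains $\Omega'\cap\{w>0\}$, so $|S|\ge|\{w>0\}|/2\ge r^d/2$. On $S$, the quantity (17) is at least $\beta-2\eta\ge\beta/2$. Therefore
$$\varphi_n(g)-\varphi_n(k)\ge P_n\Xi-(r/3)^d,$$
where
$$\Xi=\Big(|Y-\tilde g|-|Y-\max(\tilde g,T)|-2\eta+\frac\beta21\{\varepsilon>2r\}\Big)1_S-1_{Q'\setminus\Omega'}.$$

The function $\Xi$ is uniformly bounded and is determined by $\tilde g$. By Hoeffding's inequality, with probability tending to one, $|P_n\Xi-P\Xi|\le(r/4)^d$ for all $\tilde g$. By (16),
$$P\Xi\ge\Big[\frac{3\beta}{32K}-C\Big(\frac\delta d+\frac1{d^2}\Big)\Big]|S|-K(r/4)^d.$$
Now $\beta\ge a^2/(2C_0d)$. For a small enough constant $\delta$ and large $d$, the bracket is therefore at least $1/(Cd)$. Since $|S|\ge r^d/2$, we obtain $\varphi_n(g)>\varphi_n(k)$, which contradicts $g\in\mathcal S_n$. ∎
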